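# Markovian models of open processing networks: canonical workload and rates of communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrison proved that two states of a critically loaded processing network communicate in its fluid model if and only if they have the same canonical workload. He assumed a unique static plan that saturates every server. This paper drops that assumption and gives a quantitative form of the theorem for the stochastic network. Flows are compound Poisson with bounded integer jumps, every activity uses a server, and every buffer can be filled. States of size $N$ can be exchanged, approximately and with high probability, in time $O(N)$ if their workloads agree, and otherwise not in time $O(N^2)$.

For the main result, suppose also that the optimal dual prices are bounded and nonnegative and together charge every buffer. Consider a transition that the fluid model forbids. As $N\to\infty$, the least probability of failing to make it by time $N^2t$ has exact order $t^{-\kappa/2}$, $1/\log t$ or $1$, according as a number $\kappa$ is positive, zero or negative. In the last case, the best probability of ever succeeding from $Nq$ has exact order $|q|^\kappa$. The exponent $\kappa$ is the value of a second-order analogue of Harrison's dual linear program. The workload dimension is arbitrary, and covariances may be singular.

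## 1. Introduction

Harrison and Van Mieghem [8] showed that the state $z$ of a Brownian network can be replaced by a workload $Mz$ of lower dimension. Building on work of Laws [12], Harrison [7] chose the rows of $M$ among the optimal solutions of the dual of a static planning problem.

It helps to recall his main result, Proposition 3 of [7], before describing ours. Let $R$ be the input–output matrix and $K$ the augmented capacity consumption matrix. Suppose that the static planning problem has a unique solution, and that this solution uses all the capacity of every server. Then three statements about states $q,q'$ are equivalent:

- each state is reachable from the other in the fluid model;
- $q'-q=Ry$ for some $y$ with $Ky=0$;
- $Mq=Mq'$.

Bramson and Williams [4] later found a formula for the workload dimension, and conditions under which the canonical choice is valid and nonnegative. Harrison and Williams [9] extended the construction to generalized Brownian networks. These results use first-order data only. Budhiraja and Ghosh [5] proved convergence of optimal discounted costs for a class of networks with a unique plan. Atar, Castiel and Reiman [3] allowed multiple plans in parallel server systems with one-dimensional workload, and showed that the choice of plan then controls the variance.

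A first question is this: *does Harrison's equivalence hold for the stochastic network, and without uniqueness?* Theorem 1 says that it does, for the Markovian networks of Section 4, when the time allowed is at most quadratic in the size of the states. Its proof uses standard tools.

Given more time, noise may accomplish a transition that the fluid model forbids, and the system manager can try to exploit this. *How well can that be done?* Theorem 2, our main result, answers the question up to constant factors in the limit of large states, under a positivity assumption on the dual prices. It also gives the exact exponents for states of a fixed large size. All the rates depend on one number $\kappa$, which is computed in workload space.

Such rates have been studied for uncontrolled processes, by methods that go back to Lamperti [11]. Reflected Brownian motion in a wedge is treated in [16, 17], and passage times of reflected walks in a quadrant in [2, 6]. Peigné and Woess [13] related the recurrence of two-dimensional queueing processes to exit times from a quadrant. Popov [15] recently classified recurrence for Jackson networks with balanced nodes.

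For controlled processes in the whole space, Peres, Popov and Sousi [14] gave conditions for transience and examples of recurrence. The closest analytic precedent is the scaling exponent of Armstrong, Sirakov and Smart [1], which governs hitting probabilities of uniformly elliptic controlled diffusions. Our definition of $\kappa$ is modeled on theirs. Here the process is discrete and confined to an orthant, the control is singular at diffusion scale, and there is no ellipticity. To our knowledge, the rates of Theorem 2 were not known for general controlled networks, even with a unique plan.

A last question is *how to compute the exponent*. Section 9 assumes nonsingular workload covariances. It shows that $\kappa=1$ exactly when workload is one-dimensional, determines $\kappa$ in dimension two, and gives an eigenvalue bound in every dimension when the covariance does not depend on the plan. An example shows that switching between two plans can give a polynomial rate when either plan alone gives a logarithmic one.

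Three matters are not addressed. We do not treat general service time distributions. The good policies are shown to exist but are not given in closed form. For states of fixed size we obtain exponents, and not bounds up to constants.

## 2. The static planning problem with multiple optima

There are $m$ buffers and $n$ activities. The first-order data are an $m\times n$ input–output matrix $R$, a nonnegative capacity consumption matrix $A$ with one row per server, and an arrival vector $\lambda\ge0$. We write $e$ for a vector of ones and $|\cdot|$ for the maximum norm. The letter $c$ denotes positive constants that may change from line to line.

The static planning problem and its dual are

$$\text{minimize }\rho\quad\text{subject to}\quad Rx=\lambda,\quad Ax\le\rho e,\quad x\ge0,\tag{2.1}$$

$$\text{maximize }\mu\lambda\quad\text{subject to}\quad \mu R\le\pi A,\quad \pi e=1,\quad \pi\ge0.\tag{2.2}$$

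**Assumption 1.** The optimal value of (2.1) is $1$.

This assumption holds throughout. Put
$$X=\{x\ge0:Ax\le e\},\qquad X^*=\{x\in X:Rx=\lambda\}.$$
Elements of $X^*$ are called *plans*. Let $\mathcal D$ be the set of vectors $\mu$ that occur in optimal solutions of (2.2). Thus $\mu\lambda=1$ on $\mathcal D$.

An activity is *basic* if some plan uses it. A server is *critical* if every plan saturates it. By averaging, we fix a plan $x^*$ that uses every basic activity and saturates only the critical servers.

Let $K$ consist of the rows of $A$ for the critical servers, together with minus the $j$th unit row vector for each nonbasic activity $j$. Let $M$ be a $d\times m$ matrix whose rows form a maximal linearly independent subset of $\mathcal D$. When $\mathcal D$ is bounded we take these rows to be extreme points, which is the canonical choice of [7]. Under the uniqueness and saturation assumption of [7], our $K$ is the matrix defined there.

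## 3. Reachability in the fluid model

A fluid path is a nonnegative function $z(t)=q+\int_0^t(\lambda-Rx(s))\,ds$ with $x(s)\in X$. Define
$$C=\{t(\lambda-Rx):t\ge0,\ x\in X\}.$$
Because $X$ and the orthant are convex, $q'$ is reachable from $q$ if and only if $q'-q\in C$.

The polyhedron $\lambda-RX$ contains the origin, so near the origin it coincides with the cone $C$ that it generates. Hence $C$ is closed, and

$$\text{each }\delta\in C\text{ equals }t(\lambda-Rx)\text{ for some }x\in X,\ 0\le t\le c|\delta|.\tag{3.1}$$

The next proof follows [7], with small changes to allow multiple plans.

**Proposition 1.** *We have*
$$C=\{Ry:Ky\ge0\}=\{\delta:\mu\delta\ge0\text{ for all }\mu\in\mathcal D\},$$
$$C\cap(-C)=\{Ry:Ky=0\}=\ker M.$$

*Proof.* If $x\in X$, then $y=t(x^*-x)$ satisfies $Ky\ge0$ and $Ry=t(\lambda-Rx)$. Conversely, $Ky\ge0$ implies $x^*-y/t\in X$ for large $t$. This proves the first equality.

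By linear programming duality, a row vector $\mu$ is nonnegative on $C$ if and only if $\mu R\le\pi A$ and $\pi e=\mu\lambda$ for some $\pi\ge0$. Every element of $\mathcal D$ has this property. Conversely, suppose $\mu$ has it. If $\pi e>0$, then $\mu/(\pi e)\in\mathcal D$. If $\pi=0$, then $\mu^0+t\mu\in\mathcal D$ for all $\mu^0\in\mathcal D$ and $t\ge0$. Since $C$ is closed and convex, the second equality follows. So does $C\cap(-C)=\ker M$.

Finally, suppose $Ry=-Ry'$ with $Ky,Ky'\ge0$. Then $x^*-\varepsilon(y+y')$ is a plan for small $\varepsilon>0$. The definition of $K$ forces $K(y+y')=0$, and hence $Ky=0$. The reverse inclusion is immediate. $\square$

## 4. A stochastic model of dynamic flow management

We take the flow processes in Section 5 of [7] to be compound Poisson. Let $\nu_0,\dots,\nu_n$ be finite measures with finite support in $\mathbb Z^m$, where $\nu_0$ is supported in $\mathbb Z^m_+$. Suppose that
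$$\sum_v v\,\nu_0(v)=\lambda,\qquad \sum_v v\,\nu_j(v)=-R^j\quad(j\ge1),$$
where $R^j$ is column $j$ of $R$. Put
$$\nu_x=\nu_0+\sum_{j\ge1}x_j\nu_j,\qquad \Sigma(x)=\sum_v vv^\top\nu_x(v),\qquad \mathcal G_xg(z)=\sum_v[g(z+v)-g(z)]\nu_x(v).$$

Buffer $i$ is an *input* of activity $j$ if $v_i<0$ for some $v$ in the support of $\nu_j$. The activity is *enabled* at $z$ if $z+v\ge0$ for every $v$ in that support.

A *policy* is a predictable $X$-valued process $x(\cdot)$, on some filtered probability space, that uses only activities enabled at $Q(t-)$. The state $Q(t)\in\mathbb Z^m_+$ jumps by $v$ with intensity $\nu_{x(t)}(v)$. Policies can be concatenated at stopping times. An estimate valid for all policies also holds conditionally after a stopping time.

**Assumption 2.** No column of $A$ vanishes. The buffers can be numbered so that, for each $i$, either $\lambda_i>0$ or some activity $j$ has $R_{ij}<0$ and has all its inputs among $1,\dots,i-1$.

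This assumption holds from now on. Its first part makes $X$ compact. Its second part says that an empty network can be filled.

The process
$$B(t)=Q(t)-Q(0)-\int_0^t(\lambda-Rx(s))\,ds$$
is a martingale with bounded jumps and $E|B(t)|^2\le ct$. Proposition 1 and the Cauchy–Schwarz inequality give, for $\mu\in\mathcal D$ and $x\in X$,

$$\mu Q-\mu B\text{ is nondecreasing},\qquad \mu\Sigma(x)\mu^\top\ge\frac{(\mu\lambda)^2}{\nu_0(\mathbb Z^m)}=\frac1{\nu_0(\mathbb Z^m)}.\tag{4.1}$$

**Proposition 2.** *Let $N\ge1$, $z\in\mathbb Z^m_+$ and $\delta\in C$, with $|\delta|\le N$ and $z+\delta\ge-e$. There are a policy started at $z$ and a time $T\le cN$ with the following property. With probability at least $1-cN^{-1/3}$, the path on $[0,T]$ stays within $cN^{2/3}$ of the segment $[z,z+\delta]$, and*
$$0\le Q(T)-z-\delta\le cN^{2/3}e.$$

*Proof.* Let $k=N^{2/3}$. We may assume that $N$ is large. Put $x^i=0$ if $\lambda_i>0$. Otherwise let $x^i\in X$ use only the activity supplied by Assumption 2, at a positive rate. The vector $\lambda-Rx^i$ is positive in coordinate $i$ and nonnegative in later coordinates.

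Schedule $x^1,\dots,x^m$ in that order, for times $t_1k,\dots,t_mk$. Choose the constants $t_m,\dots,t_1$ successively, each large enough that the fluid level of buffer $i$ is at least $z_i+2k$ from the end of phase $i$ to the end of phase $m$. The fluid state is then $z+u$ with $2ke\le u\le cke$. Next use (3.1) to move in a straight line to $z+\delta+u$.

Follow this schedule in the stochastic network, suspending any activity that is not enabled. Every input of a scheduled activity has fluid level at least $2k-1$. So no suspension occurs while $|B|<k$, and during that time $Q$ is the fluid path plus $B$. By Doob's inequality, $P(\sup_{t\le T}|B(t)|\ge k)\le cN/k^2$. $\square$

For $q,q'\in\mathbb R^m_+$ and $\eta>0$, start the network at $\lfloor Nq\rfloor$ and put
$$\tau_N=\inf\{t:|Q(t)/N-q'|\le\eta\},$$
$$F_N(q,q';T)=\inf P(\tau_N>T),\qquad S_N(q,q')=\sup P(\tau_N<\infty).$$
The infimum and supremum are over policies. The dependence on $\eta$ is suppressed.

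**Theorem 1.** *Let $q,q'\in\mathbb R^m_+$. Under Assumption 1, statements* (i)–(iii) *are equivalent. Under Assumptions 1 and 2, all five are equivalent.*

(i) *$q$ and $q'$ communicate in the fluid model.*

(ii) *$q'-q=Ry$ for some $y$ with $Ky=0$.*

(iii) *$Mq=Mq'$.*

(iv) *For each $\eta>0$ there is a $t$ such that $F_N(q,q';Nt)+F_N(q',q;Nt)\to0$.*

(v) *For each $\eta>0$ there is a $t$ such that $F_N(q,q';N^2t)+F_N(q',q;N^2t)\to0$.*

*Proof.* Proposition 1 gives the equivalence of (i)–(iii). Proposition 2 shows that (i) implies (iv), and (iv) clearly implies (v).

If (iii) fails, we may suppose that $\mu q'<\mu q$ for some $\mu\in\mathcal D$. Take $\eta$ small. By (4.1), there is an $\varepsilon>0$ such that, for large $N$, the event $\tau_N\le N^2t$ forces $-\mu B$ to reach $\varepsilon N$ by that time. Apply Doob's inequality to $(u-\mu B)^2$ and optimize over the constant $u>0$. This bounds the probability of the event by $ct/(ct+\varepsilon^2)<1$, so (v) fails. $\square$

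## 5. Nonlinear workloads and the main theorem

**Assumption 3.** $\mathcal D$ is a bounded subset of $\mathbb R^m_+$ and contains a strictly positive vector.

This assumption also holds from now on. The set $\mathcal D$ is the subdifferential of the value of (2.1) as a function of $\lambda$. So the assumption says that this value is finite near $\lambda$, does not rise when one coordinate of $\lambda$ is lowered slightly, and rises when one coordinate is raised.

Let $\mu^1,\dots,\mu^L$ be the extreme points of $\mathcal D$, and put
$$\ell(z)=\frac1L\sum_l\mu^lz,\qquad \ell_*(z)=\min_l\mu^lz.$$
We call $\ell(z)$ the *level* of $z$. Both functions depend only on $w=Mz$, and we also write $\ell(w)$ and $\ell_*(w)$. On the orthant, $\ell(z)$ is comparable to $|z|$. Moreover,

$$\mathbb R^m_+\subset C,\qquad 0\le\mu^l\delta\le L\ell(\delta)\quad\text{for }\delta\in C.\tag{5.1}$$

Let $\mathcal W=M\mathbb R^m_+$, and let $\mathcal W_1$ be its compact section $\{\ell=1\}$. Define
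$$\Omega(x)=M\Sigma(x)M^\top,\qquad \Delta_xf=\operatorname{tr}(\Omega(x)D^2f),\qquad \|y\|_x^2=y\,\Omega(x)y^\top.$$

A *gauge* is a positive $C^2$ function $\psi$ on a conic neighborhood of $\mathcal W\setminus\{0\}$ that is homogeneous of degree one and satisfies

$$\nabla\psi(w)M\delta\ge0\qquad\text{for }w\in\mathcal W\setminus\{0\},\ \delta\in C.\tag{5.2}$$

We call a function satisfying (5.2) *monotone*. The condition says that $\nabla\psi(w)M$ is a nonnegative multiple of an element of $\mathcal D$. Thus a gauge is a workload whose dual prices may vary with the direction of the state. Writing $f=\log\psi$, define

$$\kappa(\psi)=\max_{w\in\mathcal W_1,\ x\in X^*}\frac{-\Delta_xf(w)}{\|\nabla f(w)\|_x^2},\qquad \kappa=\inf_\psi\kappa(\psi).\tag{5.3}$$

The denominator causes no difficulty. Indeed, $\nabla f(w)M=t\mu$ with $\mu\in\mathcal D$, and Euler's identity $\nabla f(w)w=1$ gives $t\ge1/L$ on $\mathcal W_1$. By (4.1),

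$$\|\nabla f\|_x^2\ge c^{-1}\quad\text{on }\mathcal W_1,\text{ uniformly over all gauges.}\tag{5.4}$$

Normalize a gauge by $\psi(M\lambda)=1$. For $z\ge0$, both $z-\ell_*(z)\lambda$ and $L\ell(z)\lambda-z$ lie in $C$. Monotonicity therefore gives

$$\ell_*\le\psi\le L\ell\quad\text{on }\mathcal W\setminus\{0\}.\tag{5.5}$$

Let $s_\alpha(y)=(y^\alpha-1)/\alpha$, with $s_0=\log$. For any $C^2$ function $f$,

$$\Delta_x\big[s_\alpha(\exp f)\big]=\exp(\alpha f)\,\big(\Delta_xf+\alpha\|\nabla f\|_x^2\big).\tag{5.6}$$

In particular, $\kappa(\psi)<\alpha$ means that $\Delta_xs_\alpha(\psi)>0$ on $\mathcal W\setminus\{0\}$ for every plan $x$.

**Proposition 3.** *$-\infty<\kappa\le1$.*

*Proof.* The gauge $\ell$ has $\kappa(\ell)=1$.

Let $Z$ be a driftless Brownian motion with covariance $\Sigma(x^*)$, started at $\lambda+\varepsilon e$, where $\varepsilon=1/(4L\ell(e))$. The vector $\lambda$ is a combination of arrival jumps, so it lies in the range of $\Sigma(x^*)$. Hence, with some probability $p_0>0$,
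$$|Z(t)-(1-t)\lambda-\varepsilon e|<\varepsilon/2\quad\text{for }0\le t\le1.$$
Suppose $\psi$ is a normalized gauge with $\kappa(\psi)<\alpha<0$. Then $\psi(MZ)^\alpha$, stopped on leaving this tube, is a positive supermartingale. By (5.5) it starts at a value at most $1$, and on the displayed event it ends at a value at least $2^{-\alpha}$. Therefore $\alpha\ge\log_2p_0$. $\square$

**Theorem 2.** *Suppose Assumptions 1–3 hold. In* (a) *and* (b), *suppose that $q'$ is not reachable from $q$ in the fluid model, and that $\eta$ is small enough that $\mu^l(q'+\eta e)<\mu^lq$ for some $l$.*

(a) *There is a constant $c$, depending on the network and on $q,q',\eta$, such that for all $t\ge2$,*
$$c^{-1}\Phi(t)\le\liminf_{N\to\infty}F_N(q,q';N^2t)\le\limsup_{N\to\infty}F_N(q,q';N^2t)\le c\,\Phi(t),$$
*where*
$$\Phi(t)=\begin{cases}t^{-\kappa/2},&\kappa>0,\\ 1/\log t,&\kappa=0,\\ 1,&\kappa<0.\end{cases}$$

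(b) *Let $\kappa^+=\max(\kappa,0)$. For every fixed, sufficiently large $N$,*
$$F_N(q,q';T)=T^{-\kappa^+/2+o(1)}\qquad(T\to\infty).$$
*For such $N$, some policy has $E\tau_N^p<\infty$ if $0<p<\kappa/2$, and no policy does if $p>\kappa^+/2$.*

(c) *Suppose $\kappa<0$, and fix any $q'\ge0$ and $\eta>0$. There is a constant $c$ such that for all $q\ge0$ with $|q|\ge1$,*
$$c^{-1}|q|^\kappa\le\liminf_{N\to\infty}S_N(q,q')\le\limsup_{N\to\infty}S_N(q,q')\le c|q|^\kappa.$$
*For every fixed, sufficiently large $N$, we have $S_N(q,q')=|q|^{\kappa+o(1)}$ as $|q|\to\infty$.*

Whenever $Mq\ne Mq'$, parts (a) and (b) apply in at least one direction.

The proof compares the level under optimal control with a Bessel process of dimension $2-\kappa$. For $0<a<r<b$, put
$$\beta_\alpha(a,r,b)=\frac{s_\alpha(r)-s_\alpha(a)}{s_\alpha(b)-s_\alpha(a)}.$$
This quantity is continuous in all its arguments, including $\alpha$. It is unchanged when $a,r,b$ are multiplied by the same number.

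## 6. Bounds that hold under every policy

Let $\sigma_a$, $\sigma^b$ and $\theta_k$ be the first times at which $\ell(Q)\le a$, $\ell(Q)\ge b$ and $\ell_*(Q)\ge k$, respectively. Part (c) below says that noise soon makes every workload component large. It will take the place of a Harnack inequality.

**Proposition 4.** *Under every policy the following hold.*

(a) *$E\sigma^b\le cb^2$ for $b\ge1$.*

(b) *If $\ell(Q(0))\ge r>0$, then $P(\sigma_{r/2}\le T)\le cT/r^2$.*

(c) *If $\ell(Q(0))\ge r\ge k\ge1$, then $\theta_k<\infty$ almost surely and $P(\sigma_{r/2}\le\theta_k)\le c_1(k/r)^{2/3}$.*

*The constants depend only on the network.*

*Proof.* By (4.1), $\mathcal G_x\ell^2\ge c^{-1}$ on the orthant. Optional stopping gives (a). Part (b) follows from (4.1) and Doob's inequality.

For (c), take $s=\sqrt T\ge k$ and put
$$\phi(y)=(k/s)\exp(-y/k)-\exp(-y/s).$$
For $y\ge0$ we have $|\phi|\le1$, $\phi'\ge0$ and $\phi''\ge(ks)^{-1}\exp(-y/k)-s^{-2}$. The process $Y=\mu^lQ$ is nonnegative and has bounded jumps. By (4.1) and Taylor's formula, the drift of $\phi(Y)$ is at least
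$$(cks)^{-1}1_{\{Y<k\}}-cs^{-2}.$$
Thus $E\int_0^T1_{\{Y<k\}}\,dt\le cks$. Summing over $l$ gives $P(\theta_k>T)\le ck/\sqrt T$. Combine this with (b), taking $T=k^{2/3}r^{4/3}$. $\square$

Fix $\varepsilon_0\in(0,1)$ with $c_1\varepsilon_0^{2/3}\le1/2$, and put $\Lambda=8L/\varepsilon_0$.

**Proposition 5.** *For each $\alpha>\kappa$ there are a gauge $\psi$ satisfying* (5.5) *and a number $a_\alpha\ge1$ with the following property. For $a_\alpha\le a<r<b$, and every policy started at $z$,*

$$P(\sigma^b<\sigma_a)\ge\beta_\alpha(a,r,b)\qquad\text{if }\psi(Mz)\ge8Lr,\tag{6.1}$$

$$P(\sigma^b<\sigma_a)\ge\tfrac12\beta_\alpha(a,r,b)\qquad\text{if }\ell(z)\ge\Lambda r.\tag{6.2}$$

*Proof.* Take a normalized gauge with $\kappa(\psi)<\alpha$. Replacing it by $(1-\varepsilon)\psi+\varepsilon\ell$ for small $\varepsilon$ preserves this inequality, and gives $\nabla\psi M\delta\ge\varepsilon\ell(\delta)$ for $\delta\in C$. Put $u=s_\alpha(\psi)$.

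We know that $\Delta_xu>0$ when $x$ is a plan. To handle the other allocations we perturb the test function. The map $x\mapsto\Delta_xu(w)$ is affine. So for each $w\in\mathcal W_1$, linear programming duality supplies a row vector $\chi$ with
$$\tfrac12\Delta_xu(w)+\chi(\lambda-Rx)>0\qquad\text{for all }x\in X.$$
This condition is open in $w$ and convex in $\chi$. A partition of unity therefore gives a smooth choice $\chi(w)$. Extend it homogeneously with degree $\alpha-2$, and set
$$V(z)=u(Mz)+\chi(Mz)z.$$

Write $\delta=\lambda-Rx\in C$. As $|z|\to\infty$ in the orthant, uniformly in $x\in X$,
$$\mathcal G_xV(z)=\nabla u\,M\delta+\big(D\chi[M\delta]\big)z+\big(\tfrac12\Delta_xu+\chi\delta\big)+o(|z|^{\alpha-2}).$$
The first term is at least $c^{-1}|z|^{\alpha-1}\ell(\delta)$. The second is $O(|z|^{\alpha-2}\ell(\delta))$, by (5.1). The third is at least $c^{-1}|z|^{\alpha-2}$. Hence $\mathcal G_xV\ge0$ for large $z$.

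The perturbation $\chi(Mz)z$ is $O(|z|^{\alpha-1})$. So for large $z$ we also have
$$s_\alpha(\psi(Mz)/2)\le V(z)\le s_\alpha(2L\ell(z)).$$

To prove (6.1) we may assume $\ell(z)<b$. If $a_\alpha$ is large enough, $V(Q)$ stopped at $\sigma_a\wedge\sigma^b$ is a bounded submartingale. It starts at or above $s_\alpha(4Lr)$. It ends at or below $s_\alpha(4La)$ on a lower exit, and at or below $s_\alpha(4Lb)$ on an upper exit. Optional stopping gives (6.1).

If $\ell(z)\ge\Lambda r$, Proposition 4(c) shows that $\theta_{8Lr}<\sigma_a$ with probability at least $1/2$. Since $\psi\ge\ell_*$, we can apply (6.1) at that time. This proves (6.2). $\square$

## 7. Attaining the bounds

Define the optimal values
$$g(z;a,b)=\inf P_z(\sigma^b<\sigma_a),\qquad h(z;a)=\sup P_z(\sigma_a<\infty).$$
In this section $N\to\infty$ through real values.

The next proposition is the central step. If no policy did as well as the Bessel process, then the value function $g$ could be turned into a gauge that contradicts (5.3). The idea of mollifying a discrete value function is borrowed from Krylov [10].

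**Proposition 6.** *For $0<a<r<b$,*
$$\limsup_{N\to\infty}\ \inf_{\ell(z)\ge rN}g(z;aN,bN)\le\beta_\kappa(a,r,b).$$

*Proof.* Suppose not. Then there is a $p>\beta_\kappa(a,r,b)$ such that, for arbitrarily large $N$, the function $g=g(\cdot\,;aN,bN)$ is at least $p$ on $\{\ell\ge rN\}$. By continuity, choose $\alpha<\kappa$ and
$$0<a'<a_1<a_2<a<r<r'<b'<b_2<b_1<b_0<b$$
with $p>\beta_\alpha(a',r',b')$. These numbers do not depend on $N$.

We have $\mathcal G_xg(z)\ge0$ whenever $\ell(z)<bN$ and $x\in X$ uses only enabled activities. If $\ell(z)\le aN$, this holds because $g(z)=0$. Otherwise, use $x$ until the first jump and a nearly optimal policy afterwards.

*Step 1: smoothing.* Extend $g$ to $\mathbb R^m_+$ by taking integer parts. Let $k=N^{9/10}$, let $\varrho$ be a smooth probability density supported in $(1,2)^m$, and put
$$\mathcal Sg(z)=\int g(z+ky)\varrho(y)\,dy.$$
The function $g_1=\mathcal Sg$ is smooth on $\{z>-ke\}$, and $|D^ig_1|\le ck^{-i}$ for $i\le3$.

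Let $z\ge0$ and $\ell(z)\le b_0N$. For large $N$, all the points $\lfloor z+ky\rfloor$ have level below $bN$, and all activities are enabled there. Hence $\mathcal G_xg_1(z)\ge0$ for every $x\in X$. Taylor's formula gives
$$\nabla g_1(z)(\lambda-Rx)+\tfrac12\operatorname{tr}(\Sigma(x)D^2g_1(z))\ge-ck^{-3}.$$
Using (3.1), we conclude that on this region

$$\nabla g_1\,\delta\ge-ck^{-2}|\delta|\quad(\delta\in C),\qquad \operatorname{tr}(\Sigma(x)D^2g_1)\ge-ck^{-3}\quad(x\in X^*).\tag{7.1}$$

*Step 2: passage to workload.* Define the lower semicontinuous function
$$\hat g(w)=\min\{g_1(z):z\ge0,\ Mz=w\}.$$
The fibers are compact and convex, and $\ker M\subset C$. So (7.1) gives $|\hat g(Mz)-g_1(z)|\le cNk^{-2}$ on the same region.

The function $g_2=\mathcal S(\hat g\circ M)$ is smooth and depends only on $Mz$. At points $z\ge0$ with $\ell(z)\le b_1N$,
$$|D^i(g_2-\mathcal Sg_1)|\le cNk^{-2-i},\qquad i\le2,$$
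and $\mathcal Sg_1$ satisfies (7.1) there.

Define $H(Mz)=g_2(Nz)$. This function is smooth near the shell $\{w\in\mathcal W:a_1\le\ell(w)\le b_1\}$. Since $N^3k^{-4}=N^{-3/5}$, on the shell we have
$$\nabla H\,M\delta\ge-cN^{-3/5}\ell(\delta)\quad(\delta\in C),\qquad \Delta_xH\ge-cN^{-3/5}\quad(x\in X^*).$$
To obtain the first inequality, replace $\delta$ by its orthogonal projection on the row space of $M$. That projection lies in $C$, and by (5.1) its norm is at most $c\ell(\delta)$.

Add $c'N^{-3/5}\ell^2$ to $H$, with $c'$ a large constant. By (4.1), the new $H$ is monotone on the shell and satisfies $\Delta_xH\ge0$ there for every plan. Its first two derivatives are $O(N^{1/5})$. Also, on the shell,
$$0\le H\le1+o(1),\qquad H=o(1)\ \text{ if }\ell\le a_2,\qquad H\ge p\ \text{ if }\ell\ge r.$$

*Step 3: making the function homogeneous.* Define $\phi$ by
$$s_\alpha(\phi)=s_\alpha(a')+[s_\alpha(b')-s_\alpha(a')]H,$$
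and put $f_t(w)=\log(\phi(tw)/t)$. For $w\in\mathcal W_1$ and $t\in[a_1,b_1]$, the function $f_t$ is monotone at $w$. By (5.6),

$$\Delta_xf_t+\alpha\|\nabla f_t\|_x^2\ge0\qquad(x\in X^*).\tag{7.2}$$

The bounds on $H$ give a constant $\vartheta<1$ such that, for large $N$ and $w\in\mathcal W_1$,

$$\exp f_t(w)\le\vartheta\ \text{ if }t\in[a_1,a_2]\cup[b_2,b_1],\qquad \exp f_t(w)\ge1\ \text{ if }t\in[r,r'].\tag{7.3}$$

Fix a smooth function $0\le\zeta\le1$, supported in $(a_1,b_1)$ and equal to $1$ near $[a_2,b_2]$. Set
$$f(w)=\frac1N\log\int_0^\infty\zeta(t\ell(w))\exp(Nf_t(w))\,\frac{dt}t,\qquad f^0(w)=\frac1N\log\int_{a_2}^{b_2}\exp(Nf_t(w))\,\frac{dt}t.$$
A change of variables shows that $\exp f$ is homogeneous of degree one.

On $\mathcal W_1$ the second integral is at least $\log(r'/r)$, and its first two derivatives are at most $N^c$ times its value. By (7.3), the difference of the two integrals is $O(N^c\vartheta^N)$ there, together with its first two derivatives. Hence the first two derivatives of $f-f^0$ are $O(N^c\vartheta^N)$ on $\mathcal W_1$.

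Let $\langle\cdot\rangle$ denote the average over $[a_2,b_2]$ with weight proportional to $\exp(Nf_t)\,dt/t$. Then $\nabla f^0=\langle\nabla f_t\rangle$, so $f^0$ is monotone on $\mathcal W_1$. Differentiating again and using (7.2),
$$\Delta_xf^0+\alpha\|\nabla f^0\|_x^2=\big\langle\Delta_xf_t+\alpha\|\nabla f_t\|_x^2\big\rangle+(N-\alpha)\big\langle\|\nabla f_t-\nabla f^0\|_x^2\big\rangle\ge0.$$

Finally put $f^1=(1-\varepsilon)f+\varepsilon\log\ell$, with $\varepsilon=\vartheta^{N/2}$. By (5.1), the added term outweighs the error in monotonicity, so $\exp f^1$ is a gauge for large $N$. The first two derivatives of $f^0$ are bounded by a power of $N$, and those of $f^1-f^0$ are exponentially small. Thus, for every plan,
$$\Delta_xf^1+\alpha\|\nabla f^1\|_x^2\ge-o(1)\quad\text{on }\mathcal W_1.$$
By (5.4), $\kappa(\exp f^1)\le\alpha+o(1)<\kappa$. This contradicts (5.3). $\square$

Proposition 6 provides one favorable initial state. We now pass to all initial states, at the cost of constant factors.

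**Proposition 7.** (a) *If $0<a\le r$ and $\Lambda r<b$, then*
$$\limsup_{N\to\infty}\ \sup_{\ell(z)\le rN}g(z;aN,bN)\le2\beta_\kappa(a,\Lambda r,b).$$

(b) *If $\kappa<0$, there is a constant $c$ such that for all $r\ge a>0$,*
$$\liminf_{N\to\infty}\inf_{\ell(z)\le rN}h(z;aN)\ge c^{-1}(r/a)^\kappa,\qquad \limsup_{N\to\infty}\sup_{\ell(z)\ge rN}h(z;aN)\le c(r/a)^\kappa.$$

*Proof.* Both parts use a transfer argument. Suppose $\ell_*(\hat z)\ge L\ell(z)$ and $|\hat z|=O(N)$. Then $\hat z-z\in C$. With probability $1-o(1)$, Proposition 2 takes the network from $z$ to $\hat z+v$, where $v\in\mathbb Z^m_+$ and $|v|=o(N)$. On the way it stays within $o(N)$ of the segment $[z,\hat z]$. Extra inventory never disables an activity. So any policy for $\hat z$ can then be followed, with its path shifted by $v$.

(a) Write $g=g(\cdot\,;aN/2,bN/2)$. From a state of level at least $\Lambda rN/2$, Proposition 4(c) gives $\theta_{4LrN}<\sigma_{aN/2}$ with probability at least $1/2$. Therefore
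$$\inf_{\ell_*(\hat z)\ge4LrN}g(\hat z)\le2\inf_{\ell(z)\ge\Lambda rN/2}g(z)\le2\beta_\kappa(a,\Lambda r,b)+o(1),$$
by Proposition 6. We may assume $2\beta_\kappa(a,\Lambda r,b)<1$. A nearly minimizing $\hat z$ then has level below $bN/2$, so the transfer applies. If the unshifted path reaches level $aN/2$ before $bN/2$, the shifted path reaches level $aN$ before $bN$. This proves (a).

(b) By rescaling $N$, it suffices to treat one value of $a$ for each inequality. Let $\bar h_N(r)$ and $\hat h_N(r)$ be the suprema of $h(\cdot\,;N)$ over $\{\ell\ge rN\}$ and $\{\ell_*\ge rN\}$, respectively. Let $b\to\infty$ in (6.1) and in Proposition 6, and then let $\alpha\downarrow\kappa$. We obtain

$$\limsup_N\hat h_N(r)\le(r/8L)^\kappa\quad(r>0),\qquad \liminf_N\bar h_N(r)\ge r^\kappa\quad(r>1).\tag{7.4}$$

For $r\ge3$ and $\varepsilon\in(0,1)$, stop the process at $\theta_{\varepsilon rN}\wedge\sigma_{rN/2}$. Proposition 4(c) gives, for large $N$,

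$$\bar h_N(r)\le\hat h_N(\varepsilon r)+c_1\varepsilon^{2/3}\,\bar h_N(r/3).\tag{7.5}$$

First choose $\varepsilon$ with $c_1\varepsilon^{2/3}3^{-\kappa}\le1/2$. Then $U(r)=r^{-\kappa}\limsup_N\bar h_N(r)$ satisfies $U(r)\le c+U(r/3)/2$. It is bounded on $[1,3]$, so it is bounded by some $c_2$ on $[1,\infty)$. This is the upper bound.

Now choose $\varepsilon$ with $c_1c_2\varepsilon^{2/3}3^{-\kappa}\le1/2$. Then (7.4) and (7.5) give $\liminf_N\hat h_N(\varepsilon r)\ge r^\kappa/2$. So for large $N$ there is a state $\hat z$ with $\ell_*(\hat z)\ge\varepsilon rN$ and $h(\hat z;N)\ge r^\kappa/3$. The upper bound forces $|\hat z|=O(N)$.

The transfer now gives $h(z;2N)\ge r^\kappa/3-o(1)$, uniformly for $\ell(z)\le\varepsilon rN/L$. Since $r\ge3$ is arbitrary, the lower bound follows. $\square$

## 8. Proof of Theorem 2

Choose $a_+\ge1$ so that the target set lies in $\{\ell\le a_+N\}$. Choose $a_->0$ so that $z\ge0$ and $\ell(z)\le a_-$ imply $|z|\le\eta/2$. Since $q'\in C$, Proposition 2 with $\delta=Nq'$ gives the following fact.

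(8.1) From any state of level at most $a_-N$, the target can be reached in time $O(N)$ with probability $1-o(1)$, uniformly in that state.

*Lower bounds in* (a) *and* (b). Let $y=\mu^l(q'+\eta e)<\mu^lq$ and $r>a_+$. If the initial level is below $rN$, stop the submartingale $\mu^lQ$ at $\tau_N\wedge\sigma^{rN}$. Its final value is at most $yN$ if the target is hit first, and at most $2LrN$ otherwise. Consequently, for every initial level and every policy,

$$P(\sigma^{rN}<\tau_N)\ge\min\Big\{1,\frac{\mu^lq-y}{4Lr}\Big\}.\tag{8.2}$$

This holds for all $N$ beyond a threshold that does not depend on $r$.

Take $\alpha>\kappa$ and $a\ge a_+$ with $aN\ge a_\alpha$. Apply (8.2) with $r=2\Lambda a$. Then apply (6.2) to reach level $bN$ before level $aN$, where $b=c_3\sqrt t$. If $c_3\ge4a$ is large enough, Proposition 4(b) shows that the level then stays above $bN/2$ for a time $N^2t$, with probability at least $1/2$. Hence

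$$F_N(q,q';N^2t)\ge c^{-1}\beta_\alpha(a,2a,c_3\sqrt t).\tag{8.3}$$

The constants $c$ and $c_3$ depend on $a$, but not otherwise on $\alpha$, $N$ or $t$.

For (a), take $a=a_+$, let $N\to\infty$, and then let $\alpha\downarrow\kappa$. For (b), fix $N$ and $\alpha>\kappa^+$, and take $a$ large. Then (8.3) gives $F_N(q,q';T)\ge c^{-1}T^{-\alpha/2}$ for large $T$. This also excludes moments of order greater than $\kappa^+/2$.

*Upper bound in* (a). We need only consider $\kappa\ge0$ and large $t$. Put $a=a_-$. By (8.1), it suffices to bound $P(\sigma_{aN}>N^2t/2)$ under a suitable policy.

If $\kappa=0$, take $b=t^{1/4}$. For large $N$, Proposition 7(a) gives a policy with $P(\sigma^{bN}<\sigma_{aN})\le c/\log t$. By Proposition 4(a), $P(\sigma^{bN}>N^2t/2)\le ct^{-1/2}$. These two estimates prove the bound.

If $\kappa>0$, take $b=\sqrt t$ and a policy with $P(\sigma^{bN}<\sigma_{aN})\le cb^{-\kappa}$. Consider the finitely many numbers $r_i=2^{-i}b$, $i\ge0$, that are at least $2\Lambda a$. Apply (6.2) with $\alpha$ close to $\kappa$ and $N$ large. It shows that from level $r_iN$ or above, the probability of reaching $bN$ before $aN$ is at least $c^{-1}(r_i/b)^\kappa$. Our policy must therefore satisfy
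$$P(\sigma^{r_iN}<\sigma_{aN})\le c\,r_i^{-\kappa}.$$
Apply Proposition 4(a) between the times at which successive levels are first reached. Since $\kappa\le1$, we obtain
$$E(\sigma_{aN}\wedge\sigma^{bN})\le cN^2\Big(1+\sum_ir_i^{2-\kappa}\Big)\le cN^2b^{2-\kappa}.$$
Markov's inequality now gives
$$P(\sigma_{aN}>N^2t/2)\le cb^{-\kappa}+cb^{2-\kappa}/t\le c\,t^{-\kappa/2}.$$

*Upper bound in* (b). There is nothing to prove unless $\kappa>0$. Fix $\alpha\in(0,\kappa)$. From a state of large level $r$, use Proposition 7(a) to run a stage that ends at $\sigma_{r/2}\wedge\sigma^{br}$, with probability at most $cb^{-\kappa}$ of an upper exit.

Choose $b$ large. There are then $\vartheta<1$ and $r_\alpha\ge1$ such that, for $r>r_\alpha$, the final level $r'$ and the duration $D$ of the stage satisfy
$$E(r')^\alpha\le(2^{-\alpha}+cb^{\alpha-\kappa})r^\alpha\le\vartheta r^\alpha,\qquad ED^{\alpha/2}\le(ED)^{\alpha/2}\le cr^\alpha.$$
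Repeat such stages, and use the subadditivity of $t\mapsto t^{\alpha/2}$. From every state $z$ we obtain a policy with

$$E\,\sigma_{r_\alpha}^{\alpha/2}\le c\,\ell(z)^\alpha.\tag{8.4}$$

Fix $N$ large enough that $a_-N\ge r_{\kappa/2}$ and the probability in (8.1) is at least $1/2$. These requirements do not depend on $\alpha$. From every state the target can then be reached with probability at least $1/2$.

The set $\{\ell\le r_\alpha\}$ is finite. So there is a $T_0$ such that, from each of its states, the target can be reached by time $T_0$ with probability at least $1/4$. Alternate such attempts with returns to the set by (8.4). The duration of each cycle has a bounded conditional moment of order $\alpha/2$, and the probability of needing more than $i$ cycles is at most $(3/4)^i$. Hence $E\tau_N^{\alpha/2}<\infty$. Markov's inequality completes the proof of (b).

*Part* (c). To reach the target the process must reach level $a_+N$. By (8.1), reaching level $a_-N$ is enough, with probability $1-o(1)$. So the first assertion follows from Proposition 7(b).

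Now fix $N$. For $\alpha\in(\kappa,0)$, let $b\to\infty$ in (6.1) and use $\psi(Mz)\ge c^{-1}|z|$. This gives $S_N(q,q')\le c|q|^\alpha$ for large $q$.

For $\alpha<\kappa$, Proposition 7(b) supplies $J>1$ such that, above some level, the level can be divided by $J$ with probability at least $J^\alpha$. By iteration, a fixed finite set can be reached from $z$ with probability at least $c^{-1}|z|^\alpha$.

Proposition 7(b) also shows that the level can be halved with positive probability above a threshold that does not depend on $\alpha$. If $N$ is large, that threshold is below $a_-N$. By (8.1), the target can then be reached with positive probability from every state of the finite set. Thus $S_N(q,q')\ge c^{-1}|q|^\alpha$ for large $q$. $\square$

## 9. Examples and further properties of the exponent

In this section we assume, in addition, that $\Omega(x)$ is nonsingular for every plan $x$. The first result says that the fastest possible rate, $t^{-1/2}$, characterizes one-dimensional workload.

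**Proposition 8.** *$\kappa=1$ if and only if $d=1$.*

*Proof.* If $d=1$, every gauge is linear. If $d\ge2$, let $\psi$ be the Euclidean norm of $w$. It is a gauge because $\mathcal W\subset\mathbb R^d_+$ and the rows of $M$ lie in $\mathcal D$. Its Hessian is positive semidefinite and nonzero, so $\Delta_x\psi>0$. Hence $\kappa(\psi)<1$. $\square$

Suppose next that $d=2$. Then $\mathcal D$ is a segment, $MC=\mathbb R^2_+$, and $\mathcal W$ is a wedge with polar angles $0\le\omega_-<\omega_+\le\pi/2$. Put $\mathbf p(\varphi)=(\cos\varphi,\sin\varphi)$ and $\mathbf n(\omega)=(-\sin\omega,\cos\omega)$.

**Proposition 9.** *If $d=2$, then $1-\kappa$ is the unique $\xi>0$ for which the solution of*

$$\varphi'(\omega)=\xi\max_{x\in X^*}\frac{\|\mathbf p(\varphi)\|_x^2}{\|\mathbf n(\omega)\|_x^2},\qquad\varphi(\omega_-)=0,\tag{9.1}$$

*satisfies $\varphi(\omega_+)=\pi/2$.*

*Suppose also that $\Omega(x)=\Omega$ for all plans. Under the covariance $\Omega$, let $\rho_1$ be the correlation of the two workload coordinates. Let $\rho_2$ be the correlation of the linear forms given by the two inward normals of $\mathcal W$. Then*

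$$\kappa=1-\frac{\arccos\rho_1}{\arccos(-\rho_2)}.\tag{9.2}$$

*Proof.* In polar coordinates $(r,\omega)$, write $f=\log\psi=\log r+\phi(\omega)$. The gradient has polar angle $\varphi=\omega+\arctan\phi'$. Direct differentiation gives
$$r\nabla f=(1+\phi'^2)^{1/2}\,\mathbf p,\qquad r^2D^2f=(1+\phi'^2)\big(\varphi'\,\mathbf n^\top\mathbf n-\mathbf p^\top\mathbf p\big).$$
So the ratio in (5.3) equals $1-\varphi'\|\mathbf n\|_x^2/\|\mathbf p\|_x^2$.

Up to scale, gauges correspond to $C^1$ functions $\varphi$ with values in $[0,\pi/2]$ and $|\varphi-\omega|<\pi/2$. The last condition is automatic when $\varphi$ is strictly increasing. By comparison of differential equations, a gauge with $\kappa(\psi)\le1-\xi$ exists if and only if the solution of (9.1) has $\varphi(\omega_+)\le\pi/2$. This endpoint increases continuously and strictly from $0$ to $\infty$ with $\xi$, which proves the first assertion.

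For constant $\Omega$, separate the variables. The integral $\sqrt{\det\Omega}\int d\varphi/\|\mathbf p\|^2$ is the angle swept by $\mathbf p$ in the inner product $\Omega$. The same holds for $\mathbf n$. These angles are $\arccos\rho_1$ and $\arccos(-\rho_2)$, respectively. $\square$

The right side of (9.2) is the parameter of Varadhan and Williams [16] for Brownian motion in $\mathcal W$ reflected along the coordinate directions. With several plans, the maximum in (9.1) has an effect that no single plan shows.

**Example.** Two stations in series receive Poisson arrivals at rate $1$. Station 1 serves jobs singly at rate $1$. Station 2 can serve jobs singly at rate $1$, or in pairs at rate $1/2$. The workload is $(z_1,z_1+z_2)$, so $\omega_-=\pi/4$ and $\omega_+=\pi/2$. Each plan gives station 2 a variance rate $s\in[1,2]$, and
$$\Omega=\begin{pmatrix}2&1\\1&1+s\end{pmatrix}.$$
For fixed $s$ we have $\rho_1=-\rho_2=(2+2s)^{-1/2}$. So $\kappa=0$ if only one of the two service modes is available.

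Now allow both modes, and take $\xi=1$ in (9.1). At the initial point the ratio is $4/(1+s)$, which is largest at $s=1$. The solution therefore moves strictly above the solution for $s=2$, and by comparison it stays strictly above. Thus $\varphi(\omega_+)>\pi/2$, and $\kappa>0$. The two modes have identical first-order data, yet switching between them improves the failure probability in Theorem 2(a) from $1/\log t$ to a negative power of $t$.

For higher dimensions we recall some standard facts. Let $\mathcal K\subset\mathbb R^d$, $d\ge2$, be a closed convex cone that has nonempty interior and contains no line. Use coordinates in which $\Omega=I$. Let $\gamma=\gamma(\mathcal K)>1$ be such that $\gamma(\gamma+d-2)$ is the principal Dirichlet eigenvalue of the spherical section of $\mathcal K$. The homogeneous extensions of the positive eigenfunction with degrees $\gamma$ and $2-d-\gamma$ are harmonic in the interior of $\mathcal K$. They vanish continuously on $\partial\mathcal K\setminus\{0\}$. The number $\gamma$ varies continuously under linear deformations of $\mathcal K$.

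**Proposition 10.** *Suppose $d\ge2$ and $\Omega(x)=\Omega$ for all plans. Then $\kappa\le2-\gamma(MC)$. Equality holds if $\mathcal W=\mathbb R^d_+$.*

*Proof.* Let $\mathcal K\supset MC$ be a cone as above, and let $Y$ be its harmonic function of degree $2-d-\gamma$. Put $w^0=M\lambda$ and
$$u(w)=\int\big(1_{w^0+\mathcal K}-1_{w+\mathcal K}\big)(y)\,Y(y)\,dy,\qquad w\in\mathcal K\setminus\{0\}.$$
Within a ball of radius $r$, the two translates differ by a set of volume $O(r^{d-1})$. So the integral converges, because $\gamma>1$.

The function $u$ increases strictly along nonzero directions in $\mathcal K$. It is harmonic in the interior, being the locally uniform limit of the integrals of $Y(w^0+y)-Y(w+y)$ over $\{y\in\mathcal K:|y|\le r\}$.

Scaling gives $u(tw)=t^{2-\gamma}u(w)+u(tw^0)$. Applied on the ray through $w^0$, this identity yields $u(tw^0)=c\,s_{2-\gamma}(t)$ with $c>0$. Since $u$ increases strictly along every ray, it follows that $u=c\,s_{2-\gamma}(\psi)$ for a positive function $\psi$ that is homogeneous of degree one.

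First take $\mathcal K$ to be the image of $MC$ under $w\mapsto w-\varepsilon\ell(w)w^0$. Its interior contains $MC\setminus\{0\}$. So $\psi$ is a gauge with $\kappa(\psi)=2-\gamma(\mathcal K)$. Letting $\varepsilon\downarrow0$ proves the inequality.

If $\mathcal W=\mathbb R^d_+$, then $MC=\mathbb R^d_+$ as well, and we take this cone as $\mathcal K$. Now $\partial_iu(w)$ is the integral of $Y$ over $\{y\ge w:y_i=w_i\}$. It is continuous on $\mathcal W\setminus\{0\}$ and vanishes when $w_i=0$.

Suppose a gauge $\psi_1$ had $\kappa(\psi_1)<2-\gamma$. After adding a small multiple of $\ell$, we may assume that its partial derivatives are positive. Then $\log\psi_1-\log\psi$ increases inward at each point with some $w_i=0$, so its maximum is attained in the interior. There the gradients agree and $\Delta_x\log\psi_1\le\Delta_x\log\psi$. This gives $\kappa(\psi_1)\ge2-\gamma$, a contradiction. $\square$

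The appearance of $\gamma$ parallels the exit-time connection in [13]. For $d\ge2$ independent critical M/M/1 queues, the harmonic function is $w_1\cdots w_d$, so $\kappa=2-d$. In that case the Bessel dimension $2-\kappa$ equals Harrison's workload dimension. The example above shows that the two can differ.
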